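# On the number of local maxima of the likelihood in linear mixed models with two variance components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ML degree and the REML degree of a linear mixed model with two variance components count complex solutions, and they grow with the number of distinct eigenvalues of the design. We determine how many solutions can lie in the parameter space. Their number is bounded, for all data, in terms of explicit thresholds computed from the spectrum of the design. The bound is exact for large designs whose positive eigenvalues fill an interval, and the first non-trivial threshold characterizes the designs whose likelihood is always unimodal. In the one-way layout, the largest possible number of local maxima for a given imbalance is given exactly by zeros of Legendre polynomials, however many groups there are. With $n$ observations it is of order $n^{1/3}$.

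## 1. Introduction

The maximum likelihood (ML) degree of a model is the number of complex solutions of its likelihood equations for generic data [2]. In variance component models it is studied mainly because the likelihood and the restricted (REML) likelihood can have several local maxima, so that an iterative procedure may return the wrong one. Examples are given in [4, Section 7] and [7]. Methods for finding the global maximum for a given data set are developed in [4], [5] and [11].

Gross, Drton and Petrović [4] computed the ML degree and the REML degree of the one-way random effects model. For $q$ groups of distinct sizes they equal $3q-3$ and $2q-3$. Grządziel [6] treated the general model with two variance components. He obtained the upper bounds $2d+d_0-4$ and $2d-3$, where $d$ and $d_0$ are the numbers of distinct eigenvalues of two matrices determined by the design. These results do not say how many solutions can be statistically meaningful, or which designs admit a multimodal likelihood.

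In this paper we study the *positive degree*: the largest number, over all data, of solutions in which both variance components are positive. Our results hold for both ML and REML.

We attach to each design a non-increasing sequence of thresholds $\tau_j$. We prove that $j\ge2$ positive solutions can occur only if the smallest positive eigenvalue of the design is less than $\tau_j$, and that this bound is exact for large designs with a dense spectrum. For every design, the threshold $\tau_2$ gives a necessary and sufficient condition for unimodality for all data. We also show that, when a fixed fraction of the degrees of freedom belongs to the error, the positive degree is at most of the order of the square root of a condition number. The size of the model and its ML degree do not enter this bound. For the one-way layout we obtain the exact maximum for a given imbalance, the exact maximum for a given number of groups, and the order $n^{1/3}$ of the maximum for $n$ observations.

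The proofs rest on reading the likelihood equations as a Markov moment problem. The tools that then become available are classical: variation diminishing kernels [8], principal representations [10], the Markov–Krein transform [9] and Gauss quadrature [15]. A bound of a similar kind, independent of the number of components, is known for the modes of a Gaussian location mixture with bounded means; see [13].

Section 2 describes the model and gives an integral representation of its likelihood equation. The thresholds are studied in Section 3, and bounds in terms of the extreme eigenvalues in Section 4. Section 5 deals with the one-way layout, and Section 6 concludes.

For a matrix $A$, we write $A'$, $A^+$, $|A|$ and $\mathcal M(A)$ for its transpose, Moore–Penrose inverse, determinant and column space. The identity matrix and the vector of ones are $I_n$ and $\mathbf 1_n$. Functions that agree almost everywhere are identified.

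## 2. The model and its likelihood equations

Let $Y$ be a normal vector in $\mathbb R^n$ with
$$E(Y)=X\beta,\qquad Cov(Y)=\sigma_1^2V+\sigma_2^2I_n,\qquad \sigma_1^2\ge0,\quad\sigma_2^2>0. \tag{2.1}$$
Here $X$ is an $n\times p$ matrix of rank $p<n$, and $V$ is non-negative definite. Choose $B$ with $BB'=I_{n-p}$ and $B'B=M:=I_n-XX^+$. We assume throughout that $BVB'$ is singular and non-zero, so that the same is true of $V$.

Let $m_1>\dots>m_d=0$ be the distinct eigenvalues of $BVB'$, and let $E_1,\dots,E_d$ be its spectral projectors. For a value $y$ of $Y$ put
$$S_i:=y'B'E_iBy,\qquad m_*:=m_{d-1}.$$
By *data* we mean a vector $y$ with $S_d>0$, that is, with $y\notin\mathcal M([X,V])$. This is the condition for the existence of the estimates [3], [6].

The two methods can be treated together by setting
$$(A,N):=(V,\,n)\ \text{ for ML},\qquad (A,N):=(BVB',\,n-p)\ \text{ for REML}.$$
Unless a method is named, every statement refers to either of them. Let $F$ be the distribution giving mass $1/N$ to each eigenvalue of $A$, counted with multiplicity. Let $L\ge m_1$ be the largest of these eigenvalues, and put
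$$\gamma:=\frac{\operatorname{rank}(A)}N,\qquad b_i:=\int x^i\,dF=\frac{\operatorname{tr}(A^i)}N,\qquad c(x):=F((x,\infty)).$$
The function $c$ is non-increasing, and $0<c\le\gamma<1$ on $(0,L)$.

For $\theta:=\sigma_1^2/\sigma_2^2$ define
$$Q(\theta):=\sum_{i=1}^d\frac{S_i}{1+m_i\theta},\qquad G(\theta):=|I_N+\theta A|^{-1/N}.$$
After the elimination of $\beta$, twice the log-likelihood equals, up to a constant,
$$-N\log\sigma_2^2+N\log G(\theta)-Q(\theta)/\sigma_2^2;$$
compare [6, Section 2] and [12]. For fixed $\theta$, the only critical point in the other parameters is the maximizer, and it has $\sigma_2^2=Q(\theta)/N$. Hence the local maxima of the likelihood correspond to those of $\log(G/Q)$ on $[0,\infty)$. The solutions of the likelihood equations with $\sigma_1^2,\sigma_2^2>0$ correspond to the positive zeros of
$$e(\theta):=\frac{d}{d\theta}\log\frac{G(\theta)}{Q(\theta)}.$$
Note that $\theta e(\theta)\to-\gamma<0$ as $\theta\to\infty$. The *positive degree* $D^+$ is the maximum, over all data, of the number of distinct positive zeros of $e$.

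For a bounded measurable function $\xi$ on $(0,L)$ we write
$$\hat\xi(\theta):=\int_0^L\frac{\xi(x)\,dx}{(1+\theta x)^2}.$$

**Lemma 2.1.** *Let $x_1<\dots<x_k$ be those positive eigenvalues $m_i$ for which $S_i>0$. There are numbers $h_i$ with $0<h_1<x_1<h_2<\dots<h_k<x_k$ such that*
$$Q(\theta)=Q(0)\prod_{i=1}^k\frac{1+h_i\theta}{1+x_i\theta}. \tag{2.2}$$
*If $u$ is the indicator of $\bigcup_i(h_i,x_i)$, then*
$$e=\hat u-\hat c. \tag{2.3}$$
*Conversely, for any numbers interlacing in this way, the product in (2.2) equals $w_0+\sum_iw_i/(1+x_i\theta)$ with $w_0,\dots,w_k>0$.*

*Proof.* The function $Q(-1/x)/x=\sum_iS_i/(x-m_i)$ has positive residues at its poles $0,x_1,\dots,x_k$. So its $k$ zeros separate the poles, which gives (2.2). Conversely, interlacing makes all residues of $x^{-1}\prod_i(x-h_i)/(x-x_i)$ positive. Formula (2.3) follows from
$$\frac d{d\theta}\log(1+a\theta)=\frac a{1+a\theta}=\int_0^a\frac{dx}{(1+\theta x)^2}.\qquad\square$$

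We will need the following form of the variation diminishing property.

**Lemma 2.2.** *Let $0=a_0\le a_1\le\dots\le a_{k+1}=L$, and let $\xi\ne0$ satisfy $(-1)^i\xi\ge0$ on $(a_i,a_{i+1})$ for $i=0,\dots,k$. Suppose that $\hat\xi$ vanishes at $k$ points $0<\theta_1<\dots<\theta_k$. Then $\xi$ is non-zero on a set of positive measure in each of the $k+1$ intervals, and $\hat\xi(\theta)>0$ for all $\theta>\theta_k$.*

*Proof.* The identities of Borchardt [1] and Cauchy give
$$\det\Big[\frac1{(1+\eta_iv_l)^2}\Big]=\frac{\prod_{i<l}(\eta_i-\eta_l)(v_l-v_i)}{\prod_{i,l}(1+\eta_iv_l)}\ \operatorname{per}\Big[\frac1{1+\eta_iv_l}\Big]>0 \tag{2.4}$$
for positive numbers $\eta_1>\eta_2>\cdots$ and $v_1<v_2<\cdots$, where per is the permanent.

Fix $\theta>\theta_k$, and let $\xi_i$ equal $|\xi|$ on $(a_i,a_{i+1})$ and zero elsewhere. Form the matrix $C$ of the values of the non-zero functions $\hat\xi_i$ (columns) at $\theta,\theta_k,\dots,\theta_1$ (rows). Integrating (2.4) shows that all minors of $C$ are positive. The matrix $C$ maps the vector of the signs $(-1)^i$ to $(\hat\xi(\theta),0,\dots,0)'$. If $C$ had at most $k$ columns, its last $k$ rows would have full column rank, which is impossible. So $C$ is square, and Cramer's rule for the first coordinate gives $\hat\xi(\theta)>0$. $\square$

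**Proposition 2.1.** *(a) $D^+\le2d-2$ for ML, and $D^+\le2d-3$ for REML.*

*(b) For all data the likelihood has at most $\lfloor D^+/2\rfloor+1$ local maxima.*

*Proof.* The function $c-u$ changes sign only at the jumps of $u$. There are at most $2d-2$ of them in $(0,L)$, and at most $2d-3$ if $m_1=L$. So (a) follows from Lemma 2.2. If there are $r$ local maxima, then at least $r-1$ of them are interior, and there are $r-1$ interior minima between them. This gives (b). $\square$

## 3. The positive degree of the model

In the definitions below and in Lemmas 3.1–3.3, $F$ may be any probability distribution on $[0,L]$ whose support contains $0$ and $L$. Then $0<c<1$ on $(0,L)$. Define the numbers $\mu_i$ by
$$G(\theta)=\exp\Big(-\int\log(1+\theta x)\,dF(x)\Big)=\sum_{i\ge0}\mu_i(-\theta)^i,$$
that is, by $\mu_0=1$ and $i\mu_i=\sum_{l=1}^ib_l\mu_{i-l}$. Let $\mu$ be the linear functional on polynomials with $\mu(x^i)=\mu_i$.

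Write a positive integer $j$ as $j=2r+\varepsilon$ with $\varepsilon\in\{0,1\}$. The *thresholds* are $\tau_1:=L$ and, for $j\ge2$,
$$\tau_j=\tau_j(F):=\min_{R\ne0,\ \deg R<r}\ \frac{\mu\big(x^2(L-x)^\varepsilon R^2\big)}{\mu\big(x(L-x)^\varepsilon R^2\big)}. \tag{3.1}$$
Lemma 3.3 will show that the denominator is positive. Thus $\tau_j$ is a continuous function of $L,b_1,\dots,b_j$. For example, $\tau_{2r}$ is the smallest root of $\det[\mu_{i+l}-x\mu_{i+l-1}]_{i,l=1}^r=0$, and
$$\tau_2=\frac12\left(\frac{\operatorname{tr}(A^2)}{\operatorname{tr}(A)}+\frac{\operatorname{tr}(A)}N\right). \tag{3.2}$$

By a *step function of order $j$* we mean the indicator of a set
$$\bigcup_{i=1}^{r+\varepsilon}(t_{2i-1},t_{2i}),\qquad\text{where }\ 0<t_1<\dots<t_j<t_{j+1}=L.$$
We will compare the function $u$ in (2.3) with a step function that produces the same zeros, and then move these zeros to the origin.

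**Lemma 3.1.** *For every set $\Theta$ of $j$ positive numbers there is a step function $u_\Theta$ of order $j$ such that $\hat u_\Theta=\hat c$ on $\Theta$.*

*Proof.* Fix $\theta_*>\max\Theta$. The values of $\hat v$ on $\Theta\cup\{\theta_*\}$, for measurable $v$ with $0\le v\le1$, form a compact convex subset of $\mathbb R^{j+1}$. Let $v$ minimize $\hat v(\theta_*)$ subject to $\hat v=\hat c$ on $\Theta$. Its image is not an interior point of this set. Hence $v$ maximizes $\int\phi v$ over $0\le v\le1$, for some non-trivial linear combination $\phi$ of the functions $(1+\theta x)^{-2}$, $\theta\in\Theta\cup\{\theta_*\}$.

By (2.4), $\phi$ has at most $j$ zeros in $(0,L)$. So $v$ is the indicator of $\{\phi>0\}$ and has at most $j$ jumps. If $v=1$ near $0$, then Lemma 2.2 for $v-c$ gives $\hat v(\theta_*)>\hat c(\theta_*)$, contrary to minimality. So $v=0$ near $0$, and Lemma 2.2 for $c-v$ shows that there are exactly $j$ jumps. $\square$

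We fix such a function for each $\Theta$ and denote its points $t_i$ by $t_i(\Theta)$.

**Lemma 3.2.** *If $\Theta$ and $\tilde\Theta$ have $j\ge2$ elements each and $\max\tilde\Theta<\min\Theta$, then $t_2(\Theta)<t_2(\tilde\Theta)$.*

*Proof.* We can pass from $\Theta$ to $\tilde\Theta$ in $j$ steps, each of which removes the largest element and adds a new smallest one. So it suffices to prove the inequality for $\Theta=\{\theta_1,\dots,\theta_j\}$ and $\tilde\Theta=\{\theta_0,\dots,\theta_{j-1}\}$, where $0<\theta_0<\dots<\theta_j$.

Put $\xi:=u_{\tilde\Theta}-u_\Theta$ and $\tilde t_i:=t_i(\tilde\Theta)$. The function $\hat\xi$ vanishes at $\theta_1,\dots,\theta_{j-1}$. Lemma 2.2, applied to $c-u_{\tilde\Theta}$, gives
$$\hat\xi(\theta_j)=\hat u_{\tilde\Theta}(\theta_j)-\hat c(\theta_j)<0. \tag{3.3}$$
We have $\xi\le0$ on $(0,\tilde t_1)$, $\xi\ge0$ on $(\tilde t_1,\tilde t_2)$, and so on alternately.

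Suppose that $t_2(\Theta)\ge\tilde t_2$. If $t_1(\Theta)\ge\tilde t_1$, then $\xi\ge0$ on $(0,\tilde t_2)$. Otherwise $\xi\le0$ on $(0,\tilde t_3)$. In both cases $\xi$ satisfies the assumptions of Lemma 2.2 with $k=j-1$, where in the second case $a_1=0$. The conclusion of that lemma contradicts (3.3). $\square$

**Lemma 3.3.** *Let $\Theta$ run through a sequence of sets of $j$ positive numbers with $\max\Theta\to0$. Along a subsequence, the points $t_i(\Theta)$ converge to the points $t_i$ of a step function $u^*$ of order $j$ with the following properties.*

*(a) $\int_0^LPu^*\,dx=\int_0^LPc\,dx$ for all polynomials $P$ of degree less than $j$.*

*(b) There are positive weights $w_i$ such that, for all $P$ of degree at most $j$,*
$$\mu(P)=w_0P(0)+\sum_{i=1}^{r+\varepsilon}w_iP(t_{2i}). \tag{3.4}$$

*(c) $t_2=\tau_j$.*

*Proof.* Choose a subsequence along which the points converge, and let $u^*$ be the limiting indicator. The divided differences of $\hat u_\Theta-\hat c$ on $\Theta$ vanish. In the limit we get $\hat u^*(\theta)-\hat c(\theta)=O(\theta^j)$ at $0$, which is (a). A non-zero function orthogonal to all polynomials of degree less than $j$ has at least $j$ sign changes. So $t_1,\dots,t_j$ are distinct points of $(0,L)$.

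By Lemma 2.1,
$$Q^*(\theta):=\prod_{i=1}^{r+\varepsilon}\frac{1+t_{2i-1}\theta}{1+t_{2i}\theta}=w_0+\sum_{i=1}^{r+\varepsilon}\frac{w_i}{1+t_{2i}\theta}$$
with positive weights. The derivative of $\log(G/Q^*)$ is $\hat u^*-\hat c$, so $G-Q^*=O(\theta^{j+1})$. Comparing Taylor coefficients gives (b).

By (3.4), the denominator in (3.1) is positive, and the quotient is a weighted mean of $t_2,t_4,\dots,t_{2r}$. It equals $t_2$ when $R$ vanishes at $t_4,\dots,t_{2r}$. This proves (c). $\square$

Evaluating (3.1) with the formula (3.4) of order $j+1$ shows that $\tau_{j+1}\le\tau_j$. Moreover, $\tau_j\to0$. Otherwise, by (a), the restriction of $c$ to some $(0,\delta)$ would be a weak limit of indicators of intervals $(t,\delta)$, and hence an indicator itself.

We can now prove the main bound.

**Theorem 3.1.** *If $j\ge2$ and the model (2.1) satisfies $m_*\ge\tau_j$, then $D^+\le j-1$. In particular, if $m_*\ge\tau_{2r}$, then for all data the likelihood has at most $r$ local maxima.*

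*Proof.* Suppose that $e=\hat u-\hat c$ vanishes on a set $\Theta$ of $j$ positive numbers, and write $t_i=t_i(\Theta)$. The function $\xi:=u-u_\Theta$ is non-negative on $(0,t_1)$, non-positive on $(t_1,t_2)$, and so on, and $\hat\xi$ vanishes on $\Theta$.

If $\xi=0$, then $u$ jumps down at $t_2$. If $\xi\neq0$, then by Lemma 2.2 the function $u$ takes the value $1$ on a part of $(0,t_1)$ and the value $0$ on a part of $(t_1,t_2)$. In both cases $u$ jumps down somewhere in $(0,t_2]$. Such jumps occur only at eigenvalues of $BVB'$, so $m_*\le t_2(\Theta)$.

Now take a sequence of sets that starts with $\Theta$ and tends to $0$, each set lying to the left of its predecessor. By Lemma 3.2 the values of $t_2$ increase strictly, and by Lemma 3.3 their limit is $\tau_j$. Hence $m_*<\tau_j$. The last assertion follows from Proposition 2.1(b). $\square$

To obtain a converse, we consider the following condition.

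> $(C_j)$ The vector $(\mu_0,\dots,\mu_j)$ is an interior point of the convex cone generated by the vectors $(1,m_i,\dots,m_i^j)$, $i=1,\dots,d$.

By the separation theorem, $(C_j)$ holds if and only if $\mu(P)>0$ for every non-zero $P$ of degree at most $j$ that is non-negative at $m_1,\dots,m_d$. This form and the compactness of the unit sphere show that the condition survives small perturbations of all the vectors involved.

**Lemma 3.4.** *If $(C_j)$ holds, then there is a non-empty open set of data for which $e$ has at least $j$ positive zeros and the likelihood has at least $\lfloor j/2\rfloor+1$ local maxima.*

*Proof.* Take $0<\theta_0<\dots<\theta_j$ close to $0$. To a function $\phi$ assign the vector of signed divided differences $(-1)^l\phi[\theta_0,\dots,\theta_l]$, $l=0,\dots,j$. This vector is close to $(\mu_0,\dots,\mu_j)$ for $\phi=G$, and close to $(1,m_i,\dots,m_i^j)$ for $\phi=(1+m_i\theta)^{-1}$.

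An interior point of a finitely generated cone is a combination of all the generators with positive coefficients. So there are $S_1,\dots,S_d>0$ for which $Q=G$ at $\theta_0,\dots,\theta_j$. Then $e$, which is not identically zero, changes sign in each of the $j$ gaps. These sign changes persist for nearby data. Since $e$ is negative for large $\theta$, they yield at least $\lfloor j/2\rfloor+1$ local maxima on $[0,\infty)$. $\square$

**Theorem 3.2.** *Consider a sequence of models (2.1), indexed by $\nu$. Suppose that $L_\nu\to L$, that $m_{*,\nu}\to m\in(0,L)$, and that $F_\nu$ converges weakly to a distribution $F$ whose support contains $0$ and $L$. Suppose also that every point of $[m,L]$ is a limit of eigenvalues of $B_\nu V_\nu B_\nu'$.*

*(a) If $m<\tau_j(F)$, then $(C_j)$ holds for all large $\nu$.*

*(b) If $\tau_{j+1}(F)<m<\tau_j(F)$, then for all large $\nu$ the positive degree is exactly $j$, and the largest number of local maxima is exactly $\lfloor j/2\rfloor+1$.*

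*Proof.* If $(C_j)$ fails for infinitely many $\nu$, normalize the offending polynomials and pass to a limit. We obtain $P\ne0$ of degree at most $j$ that is non-negative on $\{0\}\cup[m,L]$ and has $\mu(P)\le0$, where $\mu$ corresponds to $F$.

All nodes in (3.4) belong to $\{0\}\cup(m,L]$, so $P$ vanishes at each of them. The zeros $t_2,\dots,t_{2r}$ lie inside $(m,L)$ and are therefore multiple. This gives at least $1+2r+\varepsilon>j$ zeros, a contradiction, and (a) follows.

Part (b) follows from (a), Lemma 3.4, Theorem 3.1 and the continuity of $\tau_{j+1}$. $\square$

The threshold $\tau_2$ is exact for every design.

**Theorem 3.3.** *The likelihood in the model (2.1) has exactly one local maximum for all data if and only if*
$$2m_*\ \ge\ \frac{\operatorname{tr}(A^2)}{\operatorname{tr}(A)}+\frac{\operatorname{tr}(A)}N. \tag{3.5}$$
*If (3.5) fails, then there are at least two local maxima for a non-empty open set of data.*

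*Proof.* Sufficiency follows from (3.2) and Theorem 3.1. Suppose that (3.5) fails, and put
$$a(\theta):=\frac{m_*}{1+m_*\theta},\qquad \psi(\theta):=\int\frac{x^2\,dF(x)}{(1+\theta x)^2}+\hat c(\theta)^2-2a(\theta)\hat c(\theta).$$
Then $\psi(0)=b_2+b_1^2-2m_*b_1>0$.

We claim that $a>\hat c$ and $\psi>0$ at some $\theta>0$. If $a(0)>\hat c(0)$, any small $\theta$ will do. Otherwise $a-\hat c$ has a largest zero $\theta_0\ge0$, because $\theta(a-\hat c)\to1-\gamma>0$ as $\theta\to\infty$. The number $\psi(\theta_0)$ is the variance of $x/(1+\theta_0x)$ under $F$, so it is positive. We then take $\theta$ slightly larger than $\theta_0$.

Choose $h\in(0,m_*)$ with $h/(1+h\theta)=a(\theta)-\hat c(\theta)$. By Lemma 2.1 there are data for which $u$ is the indicator of $(h,m_*)$. For these data $e(\theta)=0$ and $e'(\theta)=\psi(\theta)>0$. So $e$ changes sign from negative to positive, and it does so for all nearby data. There is a local maximum on each side of this sign change. $\square$

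**Remark 3.1.** Let $X=\mathbf 1_n$ and $V=ZZ'/n$, where $Z$ is an $n\times k$ matrix of independent standard normal variables and $k/n\to\gamma\in(0,1)$. This is the model behind ridge regression. In probability, $b_1\to\gamma$, $b_2\to\gamma+\gamma^2$ and, by [14], $m_*\to(1-\sqrt\gamma)^2$. So with probability tending to one, the likelihood is unimodal for every response if $\gamma<1/16$, and is multimodal for some responses if $\gamma>1/16$.

## 4. Bounds in terms of the extreme eigenvalues

For $j=2r+\varepsilon\ge2$, let $g_j$ be the smallest zero of the orthogonal polynomial of degree $r$ for the weight $(1-x)^\varepsilon$ on $[0,1]$. Put $g_1:=1$. Thus $g_j$ is the smallest node of the Gauss rule ($\varepsilon=0$) or of the Radau rule with a node at $1$ ($\varepsilon=1$). These rules have $r$ interior nodes and positive weights, and they give $\int_0^1P\,dx$ exactly for $\deg P<j$. The sequence $g_j$ is decreasing, and
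$$g_{2r}\le\frac{\pi^2}{(2r+1)^2},\qquad \lim_{r\to\infty}(2r)^2g_{2r}=\zeta^2, \tag{4.1}$$
where $\zeta=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$; see [15, Theorems 6.21.2 and 8.1.2].

**Theorem 4.1.** *For $j\ge2$ we have $\tau_j<g_jL+b_1$. Consequently $D^+\le j-1$ whenever $m_*\ge g_jL+b_1$.*

*Proof.* Let $u^*$ and $t_i$ be as in Lemma 3.3. Transfer the above rule to $[0,L]$. Let $R$ be of degree $r-1$ and vanish at its interior nodes other than $g_jL$. Put $\rho:=(L-x)^\varepsilon R^2$ and $P:=(x-t_1)\rho$, so that $\deg P=j-1$. Since $c$ is non-increasing,
$$0<\int_0^LPu^*=\int_0^LPc\le c(t_1)\int_0^LP=c(t_1)\,(g_jL-t_1)\int_0^L\rho.$$
Hence $t_1<g_jL$. Finally, $t_2-t_1\le\int u^*=\int c=b_1$. $\square$

This bound is useful when $b_1<m_*$. The next one applies to all models, and it also allows some eigenvalues to be arbitrarily large.

**Theorem 4.2.** *Let $0<m\le m_*$ and $\kappa\ge1$. Let $\Delta$ be the number of distinct values greater than $\kappa m$ among the eigenvalues of $A$ and of $BVB'$. Then*
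$$D^+<2\Delta+8\sqrt\kappa\,\Big(9+2\log_2\frac1{1-\gamma}\Big).$$
*In particular, this holds with $\kappa=L/m_*$ and $\Delta=0$.*

*Proof.* Put $r:=\lfloor4\sqrt\kappa\rfloor$ and $k:=\lfloor9-2\log_2(1-\gamma)\rfloor$. Suppose that $e$ has $j=2\Delta+2kr$ distinct positive zeros $\theta_1,\dots,\theta_j$.

Let $f=P/\prod_l(1+\theta_lx)$ with $\deg P\le j$. By partial fractions, $f'$ is a linear combination of the functions $(1+\theta_lx)^{-2}$. So (2.3) gives $\int_0^Lf'(c-u)\,dx=0$, that is,
$$\sum_i\big(f(h_i)-f(x_i)\big)+\int_{(0,L]}f\,dF=\gamma f(0). \tag{4.2}$$
We construct two such functions for which (4.2) cannot hold simultaneously.

Let $z_1<\dots<z_r$ be the zeros of the Legendre polynomial of degree $r$ for the interval $[0,2\kappa m]$. Since $2r+1\ge7\sqrt\kappa$, (4.1) gives $z_1<m/2$. Also $\sum_i1/z_i=r(r+1)/(2\kappa m)\le10/m$. Define the polynomial
$$H(x):=\frac1x\int_0^x\Big(1-\frac t{z_1}\Big)\prod_{i=2}^r\Big(1-\frac t{z_i}\Big)^2dt,$$
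which has degree $2r-1$. By orthogonality, $H(2\kappa m)=0$. So $xH(x)$ is positive and strictly decreasing on $[z_1,\kappa m]$. On $[0,z_1]$ the integrand is non-negative, decreasing, and at least $1-20t/m$. It follows that $H$ is positive and decreasing on $[0,\kappa m]$, and that
$$H(0)=1,\qquad H(x)\ge1-10x/m\ \ \text{on }[0,z_1],\qquad H(m)\le\tfrac12H(m/2). \tag{4.3}$$

Let $\mathcal K$ be the set of values greater than $\kappa m$ among the $h_i$, the $x_i$ and the eigenvalues of $A$. It has at most $2\Delta$ elements. Put
$$W(x):=\frac{\prod_{v\in\mathcal K}(1-x/v)}{\prod_l(1+\theta_lx)},\qquad f_0:=H^kW,\qquad f_1:=xH^kW.$$
On $[0,\kappa m]$ the function $1/W$ is increasing and convex, and $W(0)=1$. Both $f_0$ and $f_1$ satisfy (4.2). They are positive on $(0,\kappa m]$, strictly decreasing on $[z_1,\kappa m]$, and zero on $\mathcal K$.

Suppose first that no $h_i$ is less than $z_1$. For $f=f_1$, all terms on the left of (4.2) are non-negative, so they all vanish. Then $\mathcal K$ contains all $h_i$, all $x_i$ and all positive eigenvalues of $A$. Thus $e$ is a non-zero linear combination of the functions $1/(1+v\theta)$, $v\in\mathcal K$. It has fewer than $2\Delta$ zeros, a contradiction.

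Hence $h:=h_1<z_1$. All other $h_i$ and all $x_i$ are at least $m$, so (4.2) gives
$$f(h)\le f(m)+\gamma f(0)\qquad\text{for }f=f_0\text{ and }f=f_1. \tag{4.4}$$
By (4.3), $H(m)\le H(h)/2$. So (4.4) for $f_1$ yields $hW(h)\le2^{-k}mW(m)$, and in particular $h/m\le2^{-k}$. By convexity, $1/W(m)\ge(m/h)(1/W(h)-1)$, whence
$$1-W(h)\le\frac{hW(h)}{mW(m)}\le2^{-k}.$$
Using (4.3) again, we get $f_0(h)\ge1-(10k+1)2^{-k}$ and $f_0(m)\le2^{-k}$. Now (4.4) for $f_0$ gives
$$1-\gamma\le(10k+2)2^{-k}<16\cdot2^{-k/2}\le1-\gamma,$$
a contradiction. $\square$

The lower bounds use an integral formula for $\mu$. If $F$ has finite support, then
$$\sum_i\mu_iz^{-i-1}=\prod_\lambda(z-\lambda)^{-F(\{\lambda\})}.$$
This function is analytic outside $[0,L]$ and has integrable singularities. Shrinking the contour in Cauchy's formula to $[0,L]$, we obtain for every polynomial $P$
$$\mu(xP)=\int_0^LP\omega\,dx,\qquad \omega(x):=\frac{\sin\pi c(x)}\pi\prod_{\lambda>0}\Big(\frac x{|x-\lambda|}\Big)^{F(\{\lambda\})}. \tag{4.5}$$

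We first use it to show that Theorem 4.2 has the right order in $\kappa$ and $\gamma$ jointly.

**Proposition 4.1.** *Let $\kappa\ge4$ and $0<\eta\le1/4$. There is a model (2.1) with $L/m_*=\kappa$ and $1-\gamma\ge\eta$ whose likelihood has more than $\frac1{12}\sqrt\kappa\log(1/\eta)$ local maxima for a non-empty open set of data.*

*Proof.* Let $r:=\lfloor\frac1{12}\sqrt\kappa\log(1/\eta)\rfloor$; we may assume that $r\ge1$. Let $F$ give the masses $\eta$, $\frac12-\eta$, $\frac12$ to the points $0$, $2$, $\kappa$. Take diagonal matrices $V_\nu$ such that $F_\nu\to F$ and $F_\nu(\{0\})\ge\eta$, and whose positive entries lie in $[1,\kappa]$, include both endpoints and become dense there. Let $X_\nu$ be a null vector of $V_\nu$.

By Theorem 3.2(a) and Lemma 3.4, it suffices to prove that $\tau_{2r}(F)>1$. By (4.5), this means that $\int(x-1)R^2\omega\,dx>0$ for all $R\neq0$ of degree less than $r$.

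Let $\chi(x):=\pi^{-1}((x-2)(\kappa-x))^{-1/2}$ on $(2,\kappa)$. Put $U:=(x-2)R$, and normalize $R$ so that $\int_2^\kappa U^2\chi=1$. On $(2,\kappa)$ we have $(x-1)\omega\ge(x-2)^2\chi$, so this interval contributes at least $1$. The contribution of $(1,2)$ is non-negative.

On $(0,1)$ we have $\omega\le\eta/\sqrt{\kappa-1}$. Expand $U$ in Chebyshev polynomials of $[2,\kappa]$ and use $(\kappa+2)/(\kappa-2)\le\cosh(4/\sqrt\kappa)$. The Cauchy–Schwarz inequality gives $R^2\le U^2\le(2r+1)\exp(8r/\sqrt\kappa)$ on $(0,1)$. So the contribution of $(0,1)$ is in absolute value at most
$$\eta\,\frac{4r}{\sqrt\kappa}\exp\frac{8r}{\sqrt\kappa}<\eta\exp\frac{12r}{\sqrt\kappa}\le1.\qquad\square$$

## 5. The one-way layout

Let $n$ observations be divided into $q$ groups of sizes $n_1,\dots,n_q$, where $2\le q<n$, and let $Z$ be the $n\times q$ incidence matrix of the groups. By a *one-way layout* we mean the model (2.1) with
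$$V=ZZ',\qquad \mathbf 1_n\in\mathcal M(X)\subsetneq\mathcal M(Z).$$
Covariates that are constant within groups are thus allowed. All lower bounds below are attained with $X=\mathbf 1_n$ and for open sets of data.

The positive eigenvalues of $V$ are the group sizes. Those of $BVB'$ are the eigenvalues of the compression of $V$ to $\mathcal M(Z)\cap\mathcal M(X)^\perp$. So $BVB'$ has no more eigenvalues above any given level than $V$ has. Since also $\operatorname{tr}(V)=n$ and $\operatorname{tr}(MV)\le n-pn_{\min}$, we obtain
$$m_*\ge n_{\min},\qquad L\le n_{\max},\qquad b_1\le1,\qquad\gamma\le q/n. \tag{5.1}$$
If $X=\mathbf 1_n$, then a size shared by $k$ groups is an eigenvalue of $BVB'$ of multiplicity at least $k-1$.

Two of our constructions rely on the following lemma.

**Lemma 5.1.** *Let $X=\mathbf 1_n$, and let $\mathcal D$ be a set of integers greater than $1$, each of which is the size of at least two groups. Suppose that*
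$$\int_0^LPc\,dx>4\gamma^2L\max_{[0,L]}|P| \tag{5.2}$$
*for every $P\ne0$ of degree less than $j$ that is non-negative on $\mathcal D$. Then $(C_j)$ holds.*

*Proof.* Since $\sin\pi c\ge\pi c(1-c)$, formula (4.5) gives $\omega\ge c\,(1-\gamma)(x/L)^\gamma$. Also $\int\omega=\mu_1=b_1=\int c$. Hence
$$\int_0^L|\omega-c|=2\int_0^L(c-\omega)_+\le2\gamma L\Big(1-\frac{1-\gamma}{1+\gamma}\Big)\le4\gamma^2L.$$
So (5.2) implies $\mu(xP)>0$. By separation, $(\mu_1,\dots,\mu_j)$ is an interior point of the cone generated by the vectors $(x,\dots,x^j)$, $x\in\mathcal D$.

Since $\mu_1\le1$ and $x\ge2$, every nearby vector is a combination of these generators with total weight less than $3/4$. Giving a suitable positive weight to the eigenvalue $m_d=0$, we obtain every vector near $(\mu_0,\dots,\mu_j)$. $\square$

We begin with layouts of a given imbalance. The number of groups is unrestricted.

**Theorem 5.1.** *Let $\kappa>1$ and $J(\kappa):=\max\{j:\kappa g_j>1\}$. Over all one-way layouts with $n_{\max}\le\kappa(n_{\min}-1)$:*

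*(a) the largest positive degree is exactly $J(\kappa)$;*

*(b) the largest number of local maxima is exactly the least $r\ge1$ with $\kappa\le1/g_{2r}$, and this number is asymptotic to $\frac\zeta2\sqrt\kappa$ as $\kappa\to\infty$.*

*Proof.* If $D^+=j\ge2$, then Theorem 4.1 and (5.1) give $n_{\min}<g_jn_{\max}+1$. So $\kappa g_j>1$, and $D^+\le J(\kappa)$.

Conversely, let $j=J(\kappa)$. All nodes of the corresponding Gauss or Radau rule lie in $(1/\kappa,1]$. The argument in the proof of Theorem 3.2(a) gives a finite set $\mathcal D_0\subset(1/\kappa,1]$ of rationals with the following property: $\int_0^1P>0$ for every $P\ne0$ of degree less than $j$ that is non-negative on $\mathcal D_0$. By compactness, there is $\delta>0$ such that $\int_0^1P\ge\delta\max_{[0,1]}|P|$ for these polynomials.

Let $L$ be a large multiple of the denominators in $\mathcal D_0$. Take two groups of each size in $\mathcal D:=L\mathcal D_0$, and $L$ further groups of size $L$. As $L\to\infty$, we have $\gamma\to0$, and $c/\gamma\to1$ uniformly on $(0,L)$. So for large $L$ both (5.2) and $n_{\max}\le\kappa(n_{\min}-1)$ hold.

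Lemmas 5.1 and 3.4 now give (a). Together with Proposition 2.1(b), they show that the largest number of local maxima is $\lfloor J(\kappa)/2\rfloor+1$. This is the number in (b), and its asymptotic form follows from (4.1). $\square$

The first values of the threshold in (b) are as follows.

| $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $1/g_{2r}$ | $2$ | $3+\sqrt3\approx4.73$ | $5+\sqrt{15}\approx8.87$ | $\approx14.40$ | $\approx21.32$ |

We next restrict only the number of observations. The sizes $1,2,\dots,q$ show that the ML degree and the REML degree can be of order $n^{1/2}$. The positive degree cannot.

**Theorem 5.2.** *There are absolute constants $K_1,K_2>0$ such that the following holds for all large $n$. Over all one-way layouts with at most $n$ observations, the largest positive degree and the largest number of local maxima both lie between $K_1n^{1/3}$ and $K_2n^{1/3}$.*

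*Proof.* Consider a layout with $n$ observations, and put $n_0:=n-q=\sum_i(n_i-1)$. Apply Theorem 4.2 with $m=1$ and $\kappa=\lceil n_0^{2/3}\rceil$. At most $n_0/\kappa$ groups are larger than $\kappa$, so $\Delta\le2n_0/\kappa$. By (5.1), $1-\gamma\ge n_0/n$. Therefore
$$D^+=O\big(n_0^{1/3}(1+\log(n/n_0))\big)=O(n^{1/3}).$$

For the lower bound, fix $j$ and put $k:=50j$ and $L:=k^2$. For each $i=1,\dots,k$ take two groups of size
$$\max\big\{2,\ \lceil L\sin^2(i\pi/(2k))\rceil\big\},$$
and let $\mathcal D$ be the set of these sizes. Add $2k$ groups of size $L$. The layout has at most $4k^3$ observations. It satisfies $\gamma\le2/L$, and $\gamma/2\le c\le\gamma$ on $(0,L)$. By Lemmas 5.1 and 3.4, it remains to verify (5.2).

Substitute $x=L\sin^2(\phi/2)$, $0\le\phi\le\pi$. Any two points satisfy $|x-\tilde x|\ge L(\phi-\tilde\phi)^2/\pi^2$. So the rounding above, which changes $x$ by at most $2$, changes $\phi$ by at most $\sqrt2\pi/k$. Consequently every $\phi$ is within $8/k$ of the angle of an element of $\mathcal D$.

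Let $P\neq0$ have degree less than $j$ and be non-negative on $\mathcal D$. Put $\|P\|:=\int_0^L|P|\,dx$. The function $T(\phi):=\frac L2P(x)\sin\phi$ is an odd trigonometric polynomial of degree at most $j$. Its negative part at $\phi$ is at most the integral of $|T'|$ over $[\phi-8/k,\phi+8/k]\cap[0,\pi]$. Bernstein's inequality in $L^1$ [16, Chapter X, Section 3] gives $\int_0^\pi|T'|\le j\int_0^\pi|T|$. Hence the negative part of $P$ satisfies
$$\int_0^LP_-\,dx=\int_0^\pi T_-\,d\phi\le\frac{16j}k\|P\|.$$
It follows that
$$\int_0^LPc\ \ge\ \frac\gamma2\int_0^LP_+-\gamma\int_0^LP_-\ \ge\ \gamma\Big(\frac12-\frac{24j}k\Big)\|P\|=\frac{\gamma}{50}\|P\|.$$
On the other hand, the Legendre expansion of $P$ gives $L\max|P|\le\sum_{i<j}(2i+1)\|P\|=j^2\|P\|$. So the right-hand side of (5.2) is at most $8\gamma(j/k)^2\|P\|<\gamma\|P\|/50$. $\square$

Finally, we restrict only the number of groups.

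**Theorem 5.3.** *Over all one-way layouts with $q$ groups:*

*(a) for ML, the largest positive degree is $2q-2$, and the largest number of local maxima is $q$;*

*(b) for REML, the largest positive degree is $2q-3$, and the largest number of local maxima is $q-1$.*

*All four values are attained by one layout with the same data.*

*Proof.* The upper bounds follow from Proposition 2.1, since $d\le q$.

Let $X=\mathbf 1_n$ and $n_i=\Lambda^{q+1-i}$, where $\Lambda$ is a large integer. The positive eigenvalues of $BVB'$ are those of $Z'MZ=\operatorname{diag}(n_i)-[n_in_l/n]$, that is, the roots of $\sum_ln_l/(n_l-x)=0$. Thus $n_{i+1}<m_i<n_i$ for $i<q$. At $x=m_i$ the positive terms sum to more than $1$. The negative terms sum in absolute value to at most $(q-1)n_{i+1}/(m_i-n_{i+1})$. Hence $m_i<qn_{i+1}$.

For large $\Lambda$, the numbers $m_i(1-8q/n)$ interlace with the eigenvalues. So by Lemma 2.1 there are data for which
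$$N\theta e(\theta)=\frac Nn\sum_{i=1}^{q-1}\frac{8q\,m_i\theta}{(1+m_i\theta)\big(1+(1-8q/n)m_i\theta\big)}-\sum_\lambda\frac{\lambda\theta}{1+\lambda\theta},$$
where $\lambda$ runs over the eigenvalues of $A$.

At $\theta=1/m_i$ the first term is at least $q$ and the second is less than $q$, so $e>0$. At $\theta=\sqrt\Lambda/m_i$ the first term tends to $0$ as $\Lambda\to\infty$ and the second is at least $1/2$, so $e<0$. For ML the latter argument also applies at $\theta=1/n_1$. Since
$$1/n_1<1/m_1<\sqrt\Lambda/m_1<1/m_2<\dots<\sqrt\Lambda/m_{q-1},$$
there are $2q-2$ sign changes for ML and $2q-3$ for REML. They persist for nearby data and give the stated numbers of local maxima. $\square$

**Remark 5.1.** For $X=\mathbf 1_n$ and distinct group sizes, all $2q-3$ complex solutions of the REML equations can therefore be positive. In contrast, at least $q-1$ of the $3q-3$ solutions of the ML equations fail to be positive.

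**Remark 5.2.** In [4, Example 1], uniqueness of the maximum was checked for one data set with group sizes $(3,4,5,5,5,5)$. For this design $m_*\ge3$, while $\tau_2\approx2.81$ for ML and $\tau_2\approx2.72$ for REML. By Theorem 3.3, both likelihoods are unimodal for all data.

## 6. Conclusion

With two variance components, the number of local maxima of the likelihood is limited by the spread of the eigenvalues of the design. It can remain bounded while the ML degree tends to infinity. The bound of Theorem 3.1 needs only the extreme eigenvalues and the traces of a few powers of one matrix, so it can be evaluated before any data are collected. When (3.5) holds, any local maximizer is the global one.

For an individual design with few or widely separated eigenvalues, the bounds given by $\tau_j$ with $j\ge3$ need not be attained, and we do not have an exact formula for its positive degree. Models with more variance components would require a different method, since our argument uses the fact that the profile likelihood depends on a single variable.
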